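\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\usepackage[margin=1.15in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\cell}{cell}
\DeclareMathOperator{\Ell}{Ell}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Graph Embeddings Beyond the Tensor Product:\\ Optimal Memory for Nonlinear Edge Composition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A bind-and-sum embedding stores a graph as the sum of its edge codes. For a bounded-degree graph with $k$ edges, tensor product embeddings answer edge queries in dimension $O(k)$, but need dimension $k^{4/3}$ to compose edges. We determine how much of this overhead nonlinearity can remove. If composition may be any polynomial map of degree $q$, the optimal dimension is $\Theta(k^{1+1/(q+1)})$, for every $q\ge 2$. More generally, composing $n$ edges with degree $q$ requires dimension $\Omega(k^{1+(n-1)/(q+1)})$, and this is attained whenever $q\equiv\pm1 \pmod{n-1}$. The lower bound holds for arbitrary real edge codes, with no assumption on the binding operation or on the norms, precision or independence of the codes. It applies to schemes that are accurate in mean square or with high probability. We also show that the least degree that permits dimension $k\,\mathrm{polylog}\,k$ is $\Theta(\log k/\log\log k)$.
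\end{abstract}

\section{Introduction}
Hyperdimensional computing (HDC) aims to operate on symbolic structures while they are stored in superposition. For graphs, a basic test is edge composition, which has three stages:
\begin{enumerate}
\item Store the graph $A$ as the sum of its edge codes, a vector in $\R^D$.
\item Apply a fixed map to obtain a vector that represents $A^n$.
\item Read off any entry of $A^n$ with a dot product.
\end{enumerate}
Qiu \cite{Qiu} binds random vertex codes with the tensor product, so that the second stage is a matrix power. His noise calculation, carried out for $n=2$ and sketched for general $n$, shows that $D$ parameters support about $D^{(n+1)/(2n)}$ edges, against $D^{1/n}$ for the Hadamard product. Even the tensor product therefore needs $k^{4/3}$ parameters to compose $k$ edges once, and almost $k^2$ for long walks.

That analysis compares particular bindings, and it takes the second stage to be multilinear. However, only the first stage has to be linear for edges to be added and deleted in superposition. With an unrestricted second stage, one can decode the graph, multiply, and encode again, all in nearly linear dimension. The overhead is thus a cost of using simple operations. We ask how it depends on their complexity, measured by polynomial degree, when the edge codes and the operation are both chosen optimally.

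\textbf{We show that a composition map of degree $q$ supports at most $O(D^{(q+1)/(q+n)})$ edges, and that this capacity is attained whenever $q\equiv\pm1\pmod{n-1}$.} For $n=2$ the congruence always holds, so the answer is complete:
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|c|}
\hline
Degree & $2$ & $3$ & $4$ & $q$\\ \hline
Optimal memory for $k$ edges & $k^{4/3}$ & $k^{5/4}$ & $k^{6/5}$ & $k^{1+1/(q+1)}$\\ \hline
Optimal capacity in dimension $D$ & $D^{3/4}$ & $D^{4/5}$ & $D^{5/6}$ & $D^{1-1/(q+2)}$\\ \hline
\end{tabular}
\end{center}
The tensor product scaling is the endpoint $q=n$ of this law. A cubic map already beats every bilinear scheme by a polynomial factor, and no fixed degree reaches linear memory.

Our main result, Theorem \ref{thm:lower}, allows the output of the second stage to have its own dimension $D'$. For graphs of maximum degree $\Delta$ it states that
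\[
q^{O(q)}\,\Bigl(1+\frac Dk\Bigr)^{q}\,\min\Bigl\{D',\frac{k^2}{\Delta^2}\Bigr\}\ \ge\ k^n .
\]
To prove it, we take many walks between two vertices and splice the odd edges of one with the even edges of another. A query must accept the walks and reject the splices. Accuracy on $k$-edge graphs forces the matrix of its responses to have effective rank about $(D/k)^q$ at most, so it must respond to a $(k/D)^q$ fraction of the splices. On the other hand, a splice consists of $n$ unrelated edges, and an output of dimension $D'$ lets only a $D'/k^n$ fraction of them respond.

\section{Related Work}
Tensor product binding is due to Smolensky \cite{Smolensky}, and convolution binding to Plate \cite{Plate}. The closest work is Qiu's \cite{Qiu,Qiu2}, from which we take the problem and the notion of an operation of order $n$. Thomas, Dasgupta and Rosing \cite{Thomas} and Clarkson, Ubaru and Yang \cite{Clarkson} give dimensions that suffice for set membership and intersection in specific architectures, including Bloom filters. Garg, Kleinberg and Peng \cite{Garg} prove a separation between linear and unrestricted decoding that holds for all codes. They recover the stored items themselves, for all inputs at once, and consider neither composition nor polynomial decoders of higher degree.

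A bind-and-sum embedding is a linear sketch. The multilinear sketches of Heddes, Nunes, Givargis and Nicolau \cite{Heddes} handle arbitrary tensor networks, and their variance bound gives dimension $O(k^n)$ for our problem. Sketching lower bounds such as that of Kallaugher, Kapralov and Price \cite{KKP} allow arbitrary decoders. Such bounds cannot detect the overhead studied here, since a sketch with $O(k)$ entries already lets one list all the edges \cite{IBLT}. We know of no earlier tight tradeoff between memory and degree for composition.

Our construction combines two known devices: hashing the vertices of a graph \cite{Tang}, and counting Bloom filters \cite{Bloom,Fan}. In the lower bound, Lemma \ref{lem:exchange} is a standard leave-one-out argument for leverage scores (see \cite{Cohen}). Lemma \ref{lem:trace} is a variant of the trace bound on the rank of a perturbed identity matrix (see \cite{Alon}). For $q=n$, the exponent is also what Finner's inequality on a cycle and its quantum version suggest \cite{Finner,Renou}, though we use neither.

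\section{Notation and Terminology}
Let $V$ be a finite vertex set. A graph is a set $A\subseteq V\times V$ of directed edges, which we identify with its adjacency matrix. The edge $(x,x')$ has domain $x$ and codomain $x'$. Let $\G(k,\Delta)$ be the set of graphs with at most $k$ edges and all in-degrees and out-degrees at most $\Delta$. Throughout, $q\ge n\ge2$.

A \emph{scheme} of order $n$, degree $q$ and dimensions $D,D'\ge1$ is a random triple $(\psi,\mu,c)$, with any joint distribution, consisting of
\begin{enumerate}
\item an edge code $\psi:V\times V\to\R^D$, extended by $\psi(A)=\sum_e A_e\,\psi(e)$;
\item a composition map $\mu:\R^D\to\R^{D'}$, polynomial of total degree at most $q$;
\item a query code $c:V\times V\to\R^{D'}$.
\end{enumerate}
The \emph{query polynomial} of $(u,w)$ is $f_{uw}(x)=\langle c(u,w),\mu(x)\rangle$. The scheme is \emph{$\epsilon$-accurate} on $\G(k,\Delta)$ if
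\begin{equation}\label{eq:acc}
\E\min\bigl\{\bigl(f_{uw}(\psi(A))-(A^n)_{uw}\bigr)^2,\ k^n\bigr\}\le\epsilon^2
\qquad\text{for all }A\in\G(k,\Delta),\ u,w\in V .
\end{equation}
The truncation makes \eqref{eq:acc} weaker than both of the usual criteria. It holds if the mean squared error is at most $\epsilon^2$. It also holds if the error is at most $\epsilon/2$ outside an event of probability $\epsilon^2/(2k^n)$, however large it is on that event.

As in \cite{Qiu}, memory means the dimension of the embedding. We do not count the codebook or the time needed to evaluate $\mu$. We write $[d]=\{1,\dots,d\}$.

\section{Embedding Method Overview}\label{sec:method}
The method starts from a tensor product embedding that is too large to store, and compresses it with a counting Bloom filter. Products of counters then reconstruct its entries well enough for matrix multiplication.

Choose positive integers $t_1,\dots,t_n$ with sum $q$, and reals $\lambda>0$ and $y_0,\dots,y_n\ge0$, such that
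\begin{equation}\label{eq:params}
\sum_{i=0}^n y_i=1,\qquad y_{i-1}+y_i+t_i\lambda\ge1\quad(1\le i\le n).
\end{equation}
For a constant $K\ge1$ put $d_i=\lceil Kk^{1-y_i}\rceil$, $B=\lceil4K^2k^{1+\lambda}\rceil$ and $p_i=k/(d_{i-1}d_i)$. Since $d_i\le 2Kk^{1-y_i}$, these choices give
\begin{equation}\label{eq:facts}
d_i\ge K,\qquad k/d_i\le k^{y_i}/K,\qquad (k/B)^{t_i}\le p_i\le 1/K .
\end{equation}
Take independent, uniformly random functions
\[
h_i:V\to[d_i]\quad(0\le i\le n),\qquad g_{ij}:[d_{i-1}]\times[d_i]\to[B]\quad(1\le i\le n,\ 1\le j\le t_i).
\]
The $i$-th \emph{cell} of $e=(x,x')$ is $\cell_i(e)=(h_{i-1}(x),h_i(x'))$. The code $\psi(e)$ has $q$ blocks of length $B$, and block $(i,j)$ is the coordinate vector at position $g_{ij}(\cell_i(e))$.

Given an embedding with blocks $Z_{ij}$, define $d_{i-1}\times d_i$ matrices and their product by
\[
\widehat A_i(\gamma)=\prod_{j=1}^{t_i}Z_{ij}[g_{ij}(\gamma)],\qquad \mu=\widehat A_1\widehat A_2\cdots\widehat A_n .
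\]
This map has degree $q$. The query $(u,w)$ reads entry $(h_0(u),h_n(w))$ of the output.

\begin{theorem}[Upper Bound]\label{thm:upper}
For every $\epsilon>0$ there is $K=K(q,\Delta,\epsilon)$ for which this scheme has mean squared error at most $\epsilon^2$ on $\G(k,\Delta)$, for all $k$ and $V$. Its dimensions are
\[
D=qB=O(k^{1+\lambda}),\qquad D'=d_0d_n=O(k^{2-y_0-y_n}).
\]
Increasing both by a factor $\mathrm{polylog}(1/\delta)$, at the same degree, makes the error at most $2\epsilon$ with probability at least $1-\delta$.
\end{theorem}

\section{Edge Composition: Accuracy of the Method}
Fix $A\in\G(k,\Delta)$ and $(u,w)$, and let $F=f_{uw}(\psi(A))$ be the query score. In this section $C$ denotes constants that depend only on $q$ and $\Delta$, and not on $K$.

Let $N_i(\gamma)$ be the number of edges of $A$ whose $i$-th cell is $\gamma$. A \emph{chain} from layer $a$ to layer $b$ is a sequence $\alpha_a,\dots,\alpha_b$ with $\alpha_i\in[d_i]$, in which each step $a<i\le b$ is either blank or labelled by an edge $e_i\in A$ with $\cell_i(e_i)=(\alpha_{i-1},\alpha_i)$. Its weight is the product of $p_i$ over the blank steps. If $J$ denotes an all-ones matrix, the total weight of the chains with given ends is an entry of
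\[
Q_{ab}=(N_{a+1}+p_{a+1}J)\cdots(N_b+p_bJ),\qquad Q_{aa}=I.
\]
An interior layer $i$ is \emph{joined} if steps $i$ and $i+1$ are labelled and the codomain of $e_i$ is the domain of $e_{i+1}$.

\subsection{Correct Recovery}
\begin{lemma}\label{lem:recovery}
$P(F\ne(A^n)_{uw})\le C/K$.
\end{lemma}
\begin{proof}
Consider chains from layer $0$ to layer $n$ with $\alpha_0=h_0(u)$ and $\alpha_n=h_n(w)$. Here we also call layer $0$ joined if $e_1$ has domain $u$, and layer $n$ joined if $e_n$ has codomain $w$. All layers are joined exactly when the labels form a walk from $u$ to $w$.

Fix the set of labelled steps, of size $\ell$, and a proper subset $\Gamma\subset\{0,\dots,n\}$ of joined layers. The joins group the labels into walks, none of which is tied to both $u$ and $w$. So there are at most $k^{\ell}(\Delta/k)^{|\Gamma|}$ choices of labels. Each label, and each of $u$ and $w$, imposes conditions of the form $\alpha_i=h_i(x)$. Two conditions in one layer involve the same vertex exactly when the layer is joined. For fixed labels and fixed $\alpha\in\prod_i[d_i]$, they therefore all hold with probability
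\[
\frac1{d_0d_n}\prod_{i\text{ labelled}}\frac1{d_{i-1}d_i}\prod_{i\in\Gamma}d_i .
\]
Summing over labels and $\alpha$, and using \eqref{eq:params} and \eqref{eq:facts}, the expected weight is at most
\begin{equation}\label{eq:count}
\prod_{0<i<n}d_i\ \prod_{i=1}^np_i\ \prod_{i\in\Gamma}\frac{\Delta d_i}{k}
=\frac{\Delta^{|\Gamma|}}{k}\prod_{i\notin\Gamma}\frac k{d_i}\le\frac{\Delta^n}{K}.
\end{equation}

Now condition on the $h_i$. A cell with $N_i(\gamma)=0$ has $\widehat A_i(\gamma)>0$ with probability at most $(k/B)^{t_i}\le p_i$, independently for different $i$. Suppose $\alpha$ has the required ends but is not the image of a walk from $u$ to $w$. Label its occupied cells and leave the others blank. The resulting chain is not fully joined, and its weight bounds the probability that $\alpha$ contributes to $F$. By \eqref{eq:count}, the probability that any such $\alpha$ contributes is at most $C/K$.

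There are at most $\Delta^n$ walks of length $n$ from $u$ to $w$. Let $e$ be the $i$-th edge of one of them. The expected number of other edges sharing its counter in block $(i,j)$ is at most $p_i+2\Delta/K+k/B\le C/K$. The middle term accounts for edges with the same domain or codomain as $e$. If no such sharing occurs, distinct walks have distinct images, and each image contributes exactly $1$.
\end{proof}

\subsection{Moments of the Query Score}
\begin{lemma}\label{lem:moments}
$\E F^r\le(Cr)^{Cr}$ for every integer $r\ge1$.
\end{lemma}
\begin{proof}
An \emph{$s$-event} specifies at most $s$ values of the functions $h_i,g_{ij}$. Given such an event, the remaining values are independent and uniform. Call a nonnegative variable \emph{tame} if its mean given any $s$-event is at most $(s+2)^C$, for every $s$. Call it \emph{local} if it is a nonnegative combination of indicators of $C$-events. If $X$ is local, $Y\ge0$ and $\mathcal E$ is an $s$-event, then expanding $X$ gives
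\begin{equation}\label{eq:local}
\E[XY\mid\mathcal E]\le\E[X\mid\mathcal E]\ \max_{(s+C)\text{-events }\mathcal E'}\E[Y\mid\mathcal E'] .
\end{equation}
Writing each counter as a sum over edges shows that $F$ is local. By repeated use of \eqref{eq:local}, it suffices to show that $F$ is tame.

\emph{Cell counts.} Call an edge \emph{exposed} at step $i$ if $\mathcal E$ specifies $h_{i-1}$ at its domain or $h_i$ at its codomain. There are at most $\Delta s$ such edges, so $\E[N_i(\gamma)\mid\mathcal E]\le\Delta s+1$. Cell counts are local, so by \eqref{eq:local} every product of at most $q$ of them is tame.

\emph{Chains.} The entries of $Q_{ab}$ are tame, by induction on $b-a$. Consider first the chains with a given exposed label at step $i$. After revealing the cell of that label, their weight is a fixed entry of $Q_{a,i-1}$ times a fixed entry of $Q_{ib}$. These depend on disjoint layers, so they are conditionally independent and the induction hypothesis applies. Chains with no exposed label are unaffected by $\mathcal E$. For each pattern of blank steps and joined interior layers $\Gamma$, the count leading to \eqref{eq:count} bounds their expected weight by
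\[
\Delta^{|\Gamma|}k^{-1}\prod_{a\le i\le b,\ i\notin\Gamma}(k/d_i)\le\Delta^n .
\]

\emph{The score.} By revealing two more values, we may assume that $\mathcal E$ specifies $h_0(u)$ and $h_n(w)$. Let $S_i$ be the set of cells at which $\mathcal E$ specifies some $g_{ij}$. Condition on $\mathcal E$ and on all the $h_i$. The counters read in different blocks are independent. The mean of $Z_{ij}[g_{ij}(\gamma)]$ is at most $N_i(\gamma)+k/B$ if $\gamma\notin S_i$, and at most $1+\sum_{\gamma'\in S_i}N_i(\gamma')$ otherwise. By \eqref{eq:facts}, the mean of $\widehat A_i(\gamma)$ is in both cases at most
\[
\bigl(N_i(\gamma)+p_i+1_{S_i}(\gamma)\bigr)\Bigl(1+N_i(\gamma)+\sum_{\gamma'\in S_i}N_i(\gamma')\Bigr)^{t_i}.
\]
Multiply these bounds along a fixed sequence $\alpha$. The product of the first factors is local. The product of the second factors expands into at most $(s+2)^q$ tame terms. By \eqref{eq:local}, $\E[F\mid\mathcal E]$ is at most $(s+2)^C$ times the conditional mean of a fixed entry of $\prod_i(N_i+p_iJ+1_{S_i})$. Expanding the indicators cell by cell gives at most $(s+1)^n$ products of entries of matrices $Q_{ab}$ on disjoint layers. Each such product is tame.
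\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
By Cauchy--Schwarz and the two lemmas, the mean squared error is at most $(C/K)^{1/2}(\E F^4+\Delta^{4n})^{1/2}$. This is at most $\epsilon^2$ for large $K$.

For the last claim, concatenate $R$ independent copies and average their scores. The bias is at most $\epsilon$. By symmetrization and Khintchine's inequality, for $r\ge2$ the centered average has $L^r$ norm at most $2\sqrt{r/R}\,(Cr)^C$. Take $r=2+\lceil\log(1/\delta)\rceil$ and $R=O(r^{2C+1})$ so that this is at most $\epsilon/e$, and apply Markov's inequality.
\end{proof}

\section{Superposition and Polynomial Composition}
We now turn to arbitrary schemes.

\begin{theorem}[Lower Bound]\label{thm:lower}
There is an absolute constant $C_0$ with the following property. Let $q\ge n\ge2$, $1\le\Delta\le k$ and $|V|\ge k^n$. Every scheme of order $n$, degree $q$ and dimensions $D,D'$ that is $2^{-n-4}$-accurate on $\G(k,\Delta)$ satisfies
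\[
q^{C_0q}\,(1+D/k)^q\,\min\{D',(k/\Delta)^2\}\ge k^n .
\]
\end{theorem}

Put $L=1+D/k$ and $W=\min\{D',(k/\Delta)^2\}\ge1$. Throughout this section we suppose, for a contradiction, that
\begin{equation}\label{eq:contra}
q^{C_0q}L^qW<k^n .
\end{equation}
In particular $k>q^{C_0}L$. We write $X\lesssim Y$ if $X\le q^{Cq}Y$ for an absolute constant $C$. The constant $C_0$ is chosen last.

Relabelling $V$ by a uniformly random permutation preserves \eqref{eq:acc}. We may therefore assume that the distribution of the scheme is invariant under relabelling.

For a polynomial $f$ on $\R^D$ and a set of edges $S$, define the \emph{response}
\[
\partial_Sf=\sum_{U\subseteq S}(-1)^{|S\setminus U|}f(\psi(U)).
\]
This is a finite difference of order $|S|$, so it vanishes when $|S|>\deg f$.

\subsection{Spurious Queries}
\begin{lemma}[Total Response]\label{lem:total}
If $H\in\G(k,\Delta)$ has no walk of length $n$ from $u$ to $w$, then
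\[
\E\min\Bigl\{\sum_{S\subseteq H}(\partial_Sf_{uw})^2,\ k^n\Bigr\}\lesssim1 .
\]
\end{lemma}
\begin{proof}
Fix an outcome of the scheme and let $\Phi(z)=\sum_{S\subseteq H}\partial_Sf_{uw}\prod_{e\in S}z_e$. This polynomial has degree at most $q$. At $z\in\{0,1\}^H$ it equals the score of the corresponding subgraph, for which the correct answer is $0$.

Let $\Phi_S$ be the mixed partial derivative in the variables of $S$, so that $\Phi_S(0)=\partial_Sf_{uw}$. If the $z_e$ are independent Bernoulli$(p)$ variables, expanding around $p\mathbf 1$ gives
\[
\E_p\Phi^2=\sum_{|S|\le q}(p(1-p))^{|S|}\,\Phi_S(p\mathbf 1)^2 .
\]
Each $\Phi_S(p\mathbf 1)$ is a polynomial in $p$ of degree at most $q$. Interpolate it at the set $\Pi$ of $q+1$ equally spaced points from $1/4$ to $3/4$. The Lagrange coefficients at $p=0$ are at most $(3q/2)^q$ in absolute value, so
\[
\sum_S(\partial_Sf_{uw})^2\lesssim\sum_{p\in\Pi}\E_p\Phi^2 .
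\]
For $p\in[1/4,3/4]$, every polynomial of degree at most $q$ satisfies $\E_p\Phi^4\le36^q(\E_p\Phi^2)^2$, by hypercontractivity \cite[Theorem 10.21]{ODonnell}. By the Paley--Zygmund inequality, $\Phi^2\ge\frac12\E_p\Phi^2$ with probability at least $36^{-q}/4$. Hence
\[
\min\{\E_p\Phi^2,k^n\}\lesssim\E_p\min\{\Phi^2,k^n\}.
\]
Combine the last two displays, average over the scheme, and apply \eqref{eq:acc} to each subgraph of $H$.
\end{proof}

\begin{lemma}[Response to Unrelated Edges]\label{lem:single}
Let $u\ne w$, and let $S$ consist of $n$ edges on $2n$ distinct vertices.
\begin{enumerate}
\item If $S$ avoids $u$ and $w$, then $\E\min\{(\partial_Sf_{uw})^2,1\}\lesssim k^{-n}$.
\item If one edge of $S$ has domain $u$ and another has codomain $w$, then
\[
\E\min\{(\partial_Sf_{uw})^2,1\}\lesssim(k/\Delta)^2k^{-n}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
In the first case let $H$ be a matching of $k$ edges avoiding $u$ and $w$. In the second, let $H$ have $\min\{\Delta,\lfloor k/3\rfloor\}$ edges out of $u$, equally many into $w$, and $\lfloor k/3\rfloor$ further edges, with all other endpoints distinct. Neither graph has a walk of length two.

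Call a subset of $H$ a copy of $S$ if it is the image of $S$ under a relabelling that fixes $u$ and $w$. The number of copies is $\gtrsim k^n$ in the first case and $\gtrsim\Delta^2k^{n-2}$ in the second. All their responses have the same distribution. There are at most $k^n$ copies, so
\[
\sum_{\text{copies }S'}\min\{(\partial_{S'}f_{uw})^2,1\}\le\min\Bigl\{\sum_{S'\subseteq H}(\partial_{S'}f_{uw})^2,k^n\Bigr\}.
\]
Now apply Lemma \ref{lem:total}.
\end{proof}

\subsection{Covering by Sampled Codes}
The edge codes may have widely different scales, so we measure them against samples of themselves. For a finite family of vectors, let
\[
\Ell(a_1,\dots,a_m)=\Bigl\{\sum_i\theta_ia_i:\ \sum_i\theta_i^2\le1\Bigr\}.
\]
For a set of edges $\Omega$, we write $\Ell(\Omega)$ for the ellipsoid of their codes.

\begin{lemma}\label{lem:exchange}
If $a_0,\dots,a_m$ are exchangeable random vectors in $\R^d$, then
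\[
P\bigl(a_0\notin\Ell(a_1,\dots,a_m)\bigr)\le2d/m .
\]
\end{lemma}
\begin{proof}
Let $Q$ be the orthogonal projection of $\R^{m+1}$ onto the kernel of $\theta\mapsto\sum_i\theta_ia_i$. Since $\tr(I-Q)\le d$, at most $2d$ indices have $Q_{ii}<1/2$. For any other index, $a_i=-\sum_{j\ne i}(Q_{ji}/Q_{ii})a_j$, and the squared coefficients sum to $(1-Q_{ii})/Q_{ii}\le1$. The claim follows by exchangeability.
\end{proof}

Fix $u\ne w$ and write $f=f_{uw}$. Let $m$ be the least multiple of $\lfloor k/q\rfloor$ that is at least $20q^2D$. Take sets $\Omega_1,\dots,\Omega_q$ of $m$ edges each, on $2qm$ distinct vertices other than $u,w$. There is room for them, because $2qm\le42q^3kL\le k^n/4$ by \eqref{eq:contra}. Going downward from $j=q$, define
\[
\Omega_j'=\{e\in\Omega_j:\ \psi(e)\in\Ell(\Omega_l')\text{ for all }l>j\}.
\]
An edge $e$ is \emph{covered} if $\psi(e)\in\Ell(\Omega_j')$ for every $j$.

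\begin{lemma}\label{lem:cover}
An edge with two distinct endpoints, neither used by the $\Omega_j$, is covered with probability at least $1-1/(10q)$.
\end{lemma}
\begin{proof}
Call the edge $e$ and fix $j$. For $e'\in\Omega_j\cup\{e\}$, let $a_{e'}=\psi(e')$ if this vector lies in $\Ell(\Omega_l')$ for all $l>j$, and let $a_{e'}=0$ otherwise. These vectors are exchangeable, since the edges $e'$ can be permuted by relabellings that fix every $\Omega_l$ with $l>j$. By Lemma \ref{lem:exchange}, the probability that $j$ is the largest index with $\psi(e)\notin\Ell(\Omega_j')$ is at most $2D/m$. Sum over $j$.
\end{proof}

\subsection{Effective Rank of a Query Polynomial}
Define
\[
\sigma^2=\sum_{j=1}^q\ \sum_{e_1\in\Omega_1,\dots,e_j\in\Omega_j}(\partial_{\{e_1,\dots,e_j\}}f)^2 .
\]
Split each $\Omega_j$ into at most $40q^3L$ groups of $\lfloor k/q\rfloor$ edges. Choosing one group from each $\Omega_j$ gives a graph to which Lemma \ref{lem:total} applies, and every set in the sum lies in such a graph. Hence $\E\min\{\sigma^2,k^n\}\lesssim L^q$. By \eqref{eq:contra} and Markov's inequality,
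\begin{equation}\label{eq:sigma}
\sigma^2\lesssim L^q\quad\text{with probability at least }9/10 .
\end{equation}
The next lemma transfers this bound from the samples to all covered edges. It is deterministic.

\begin{lemma}[Factorization]\label{lem:factor}
Let $(O_i)$ and $(E_j)$ be finite families of nonempty sets, each of at most $n$ covered edges, with $O_i\cap E_j=\emptyset$ for all $i,j$. Then the matrix $M_{ij}=\partial_{O_i\cup E_j}f$ can be written as $XTY^\top$, where $\|T\|_F\lesssim\sigma$ and every row of $X$ and $Y$ has norm $\lesssim1$.
\end{lemma}
\begin{proof}
Let $T_j$ be the $j$-th derivative of $f$ at $0$, viewed as a symmetric $j$-linear form, and let
\[
\tau_j^2=\sum_{e_1\in\Omega_1',\dots,e_j\in\Omega_j'}T_j(\psi(e_1),\dots,\psi(e_j))^2 .
\]
We first show that $\tau_j\lesssim\sigma$ for $1\le j\le q$. Take $e_i\in\Omega_i'$ for $i\le j$, and put $a_i=\psi(e_i)$ and $x_s=\sum_{i\le j}s_ia_i$. Writing the finite difference as the integral of a derivative gives
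\[
\partial_{\{e_1,\dots,e_j\}}f=T_j(a_1,\dots,a_j)+\sum_{l=j+1}^q\frac1{(l-j)!}\int_{[0,1]^j}T_l(a_1,\dots,a_j,x_s,\dots,x_s)\,ds .
\]
By the definition of the $\Omega_i'$, we have $x_s\in q\Ell(\Omega_l')$ for every $l>j$. In $T_l$, expand the copies of $x_s$ over $\Omega_{j+1}',\dots,\Omega_l'$ respectively. Cauchy--Schwarz then bounds the squared integrand by
\[
q^{2(l-j)}\sum_{e_{j+1}\in\Omega_{j+1}',\dots,e_l\in\Omega_l'}T_l(\psi(e_1),\dots,\psi(e_l))^2 .
\]
Taking Euclidean norms over $e_1,\dots,e_j$, we obtain
\[
\tau_j\le\sigma+\sum_{l>j}\frac{q^{l-j}}{(l-j)!}\,\tau_l .
\]
Since $1+3(\sqrt e-1)<3$, downward induction gives $\tau_j\le3(2q)^{q-j}\sigma\lesssim\sigma$.

Next, insert the Taylor expansion
\[
f(x+x')=\sum_{a+b\le q}\frac1{a!\,b!}\,T_{a+b}(\underbrace{x,\dots,x}_{a},\underbrace{x',\dots,x'}_{b})
\]
into the alternating sum defining $M_{ij}$, with $x=\psi(U)$ for $U\subseteq O_i$ and $x'=\psi(U')$ for $U'\subseteq E_j$. The terms with $a=0$ or $b=0$ cancel. For each set $U$ of at most $n$ covered edges and each $l$, fix a vector $\theta^l(U)$ of norm at most $n$ that expresses $\psi(U)$ in the codes of $\Omega_l'$. The term $(a,b)$ is then $\xi_i^\top T^{(a,b)}\eta_j$, where
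\begin{align*}
\xi_i&=\frac1{a!}\sum_{U\subseteq O_i}(-1)^{|O_i\setminus U|}\,\theta^1(U)\otimes\cdots\otimes\theta^a(U),\\
\eta_j&=\frac1{b!}\sum_{U'\subseteq E_j}(-1)^{|E_j\setminus U'|}\,\theta^{a+1}(U')\otimes\cdots\otimes\theta^{a+b}(U').
\end{align*}
Here $T^{(a,b)}$ lists the values of $T_{a+b}$ on $\Omega_1'\times\cdots\times\Omega_{a+b}'$, with the first $a$ arguments indexing the rows. Both vectors have norm at most $2^nn^q$, and $\|T^{(a,b)}\|_F=\tau_{a+b}$. Concatenate the vectors over the at most $q^2$ pairs $(a,b)$, and let $T$ be block diagonal.
\end{proof}

A matrix with such a factorization cannot resemble a large identity matrix.

\begin{lemma}\label{lem:trace}
If $M=XTY^\top$ is square, then $(\tr M)^2\le\|X\|_F\|T\|_F\|Y\|_F\|M\|_F$.
\end{lemma}
\begin{proof}
Let $s_i(\cdot)$ denote singular values in decreasing order, padded with zeros. Horn's inequality \cite[Section 3.3]{HJ} gives $\sum_is_i(M)^p\le\sum_i(s_i(X)s_i(T)s_i(Y))^p$ for every $p>0$. With $p=2/3$ and H\"older's inequality,
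\[
\sum_is_i(M)^{2/3}\le(\|X\|_F\|T\|_F\|Y\|_F)^{2/3}.
\]
H\"older's inequality also gives
\[
|\tr M|\le\sum_is_i(M)\le\Bigl(\sum_is_i(M)^{2/3}\Bigr)^{3/4}\Bigl(\sum_is_i(M)^2\Bigr)^{1/4}.
\]
Square this and substitute the previous bound.
\end{proof}

\subsection{True Queries and Spliced Walks}
\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $R=\lceil q^{C_1q}L^q\rceil$, where $C_1$ is an absolute constant chosen below. Take $R$ directed paths of length $n$ from $u$ to $w$, whose interior vertices are all distinct and unused by the $\Omega_j$. For $C_0$ large in terms of $C_1$, they need at most $k^n/4$ vertices. Let $O_i$ and $E_i$ be the odd-numbered and even-numbered edges of path $i$, and put
\[
M_{ij}=\partial_{O_i\cup E_j}f .
\]
For $i\ne j$, the splice $O_i\cup E_j$ consists of $n$ edges on $2n$ distinct vertices. Let $I$ be the set of indices $i$ such that
\begin{enumerate}
\item[(a)] every edge of path $i$ is covered;
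\item[(b)] $|M_{ii}-1|\le1/2$;
\item[(c)] $\sum_{j\ne i}M_{ij}^2\le1$.
\end{enumerate}

\emph{The set $I$ is usually small.} The principal submatrix of $M$ on $I$ has trace at least $|I|/2$ and Frobenius norm at most $2|I|^{1/2}$. Lemmas \ref{lem:factor} and \ref{lem:trace} give $|I|^2\lesssim|I|\,\sigma\,|I|^{1/2}$, so $|I|\lesssim\sigma^2$. By \eqref{eq:sigma}, we can fix $C_1$ so that
\begin{equation}\label{eq:small}
P(|I|\ge R/4)\le1/10 .
\end{equation}

\emph{Each index is likely to lie in $I$.} By Lemma \ref{lem:cover}, (a) fails with probability at most $1/10$.

For (b), the correct answer is $1$ on path $i$ and $0$ on each of its proper subgraphs. Thus $M_{ii}-1$ is a signed sum of $2^n$ errors of the scheme. If (b) fails, the quantities $\min\{|\text{error}|,1\}$ sum to more than $1/2$. Each has mean at most $2^{-n-4}$ by \eqref{eq:acc}, so (b) fails with probability at most $1/8$.

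For (c), we use that $\sum x_j^2>1$ implies $\sum\min\{x_j^2,1\}\ge1$. If $W=(k/\Delta)^2$, the second part of Lemma \ref{lem:single} shows that (c) fails with probability $\lesssim RW/k^n$.

Otherwise $W=D'$. Take a set $\Lambda$ of $20D'$ query pairs on distinct unused vertices, which \eqref{eq:contra} allows. By Lemma \ref{lem:exchange}, $c(u,w)$ lies in the ellipsoid of their query codes with probability at least $9/10$. A response is linear in the query code, so on this event Cauchy--Schwarz gives
\[
\sum_{j\ne i}M_{ij}^2\le\sum_{j\ne i}\ \sum_{(u',w')\in\Lambda}(\partial_{O_i\cup E_j}f_{u'w'})^2 .
\]
By the first part of Lemma \ref{lem:single}, the right side exceeds $1$ with probability $\lesssim RD'/k^n$.

In either case, \eqref{eq:contra} with $C_0$ large shows that (c) fails with probability at most $1/5$. Hence $\E|I|\ge R/2$. Since $|I|\le R$, this gives $P(|I|\ge R/4)\ge1/3$, contradicting \eqref{eq:small}.
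\end{proof}

\section{Memory and Capacity Scaling}
In this section $|V|\ge k^n$ and $k\to\infty$. Unless stated otherwise, $n$, $q$, $\Delta$ and $0<\epsilon\le2^{-n-4}$ are fixed.

\subsection{General Memory-Degree Scaling}
\begin{theorem}[Optimal Memory]\label{thm:main}
The least $D$ for which there is an $\epsilon$-accurate scheme on $\G(k,\Delta)$ of order $n$ and degree $q$ with $D'=D$ is
\[
\Omega\bigl(k^{1+(n-1)/(q+1)}\bigr).
\]
It is $\Theta(k^{1+(n-1)/(q+1)})$ whenever $q\equiv\pm1\pmod{n-1}$. In particular, for $n=2$ it is $\Theta(k^{1+1/(q+1)})$ for every $q\ge2$.
\end{theorem}
\begin{proof}
Theorem \ref{thm:lower} gives $q^{C_0q}(1+D/k)^{q+1}\ge k^{n-1}$, which is the lower bound. For the upper bound, apply Theorem \ref{thm:upper} with $\lambda=(n-1)/(q+1)$.

If $q=(n-1)t+1$, take
\[
y_0=1-\frac n{q+1},\qquad y_1=\dots=y_n=\frac1{q+1},\qquad t_1=1,\qquad t_2=\dots=t_n=t .
\]
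If $q=(n-1)m-1$ and $n\ge3$, then $m\ge2$. Take $y_0=1-2/m$, $y_1=y_n=1/m$, all other $y_i=0$, and $t_i=m(1-y_{i-1}-y_i)$.

In both cases the $t_i$ are positive integers with sum $q$, the conditions \eqref{eq:params} hold with equality, and $2-y_0-y_n=1+\lambda$. Padding with zeros makes $D'=D$.
\end{proof}

For the remaining $q$, rounding down to a degree congruent to $1$ places the exponent between $1+\frac{n-1}{q+1}$ and $1+\frac{n-1}{q-n+3}$.

For longer walks, the overhead persists even if the composed graph is never stored and each query applies its own polynomial directly to the embedding. This corresponds to leaving $D'$ unrestricted.

\begin{corollary}[Arbitrary Polynomial Queries]
With $D'$ unrestricted, the least $D$ is $\Omega(k^{1+(n-2)/q})$ for $n\ge3$. This is tight when $n\ge4$ and $q=(n-2)m$ for an integer $m\ge2$.
\end{corollary}
\begin{proof}
The minimum in Theorem \ref{thm:lower} is at most $k^2$. For tightness, take $\lambda=y_1=1/m$, $y_{n-1}=1-1/m$, all other $y_i=0$, and $t_i=m(1-y_{i-1}-y_i)$.
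\end{proof}

\subsection{Impact of Vertex Connectivity}
Theorem \ref{thm:lower} already holds for $\Delta=1$, so vertices of high degree are not the cause of the overhead. They do strengthen the bound: for $\Delta=k^\alpha$ with $0<\alpha\le1$, the theorem gives $D=\Omega(k^{1+(n-2+2\alpha)/q})$ whatever the output dimension. Our matching constructions are proved only for bounded $\Delta$.

\subsection{Repeated Composition and Near-Linear Memory}
The output of the scheme in Section \ref{sec:method} uses a different code from its input. With a constant factor more degree, a plain counting Bloom filter gives an exact product in the original code. The product can then be composed again, provided it is a graph with at most $k$ edges.

\begin{theorem}[Exact Composition]\label{thm:exact}
Let $a,m\ge1$ be integers, which may depend on $k$. There are a random edge code $\psi$ of dimension $O(amk^{1+1/m})$ and a random polynomial map $\mu$, of degree $O(am)$ in each of its $n$ arguments, such that for any graphs $A_1,\dots,A_n$ with at most $k$ edges each,
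\[
P\bigl(\mu(\psi(A_1),\dots,\psi(A_n))=\psi(A_1\cdots A_n)\bigr)\ge1-3n^2k^{-a}.
\]
\end{theorem}
\begin{proof}
Let $d=k^{a+2}$, $B=\lceil ek^{1+1/m}\rceil$ and $t=(3a+4)m$. Take independent uniform functions $h:V\to[d]$ and $g_1,\dots,g_t:[d]^2\to[B]$. For $\gamma\in[d]^2$, let $\phi(\gamma)$ concatenate the coordinate vectors at $g_1(\gamma),\dots,g_t(\gamma)$, and put $\psi(x,x')=\phi(h(x),h(x'))$.

Except with probability $2n^2k^{-a}$, the map $h$ is injective on the vertices of the $A_i$. Fix such an $h$, a graph $A_i$ and a cell $\gamma$. Let $z_i(\gamma)$ be the vector of the $t$ counters of $\gamma$ in $\psi(A_i)$. The total contribution of other cells to these counters is binomial, with at most $kt$ trials and success probability $1/B$. It reaches $t$ with probability at most $(ek/B)^t\le k^{-3a-4}$. Except with probability $nk^{-a}$, it is therefore below $t$ for all $i$ and $\gamma$. In that case the entries of $z_i(\gamma)$ sum to at most $2t$, and they are all positive exactly when $\gamma$ is occupied.

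By Newton interpolation, some polynomial $\chi$ of degree at most $2t$ equals the indicator of $\min_jz_j\ge1$ on all nonnegative integer vectors with sum at most $2t$. The required map is
\[
\mu=\sum_{\alpha_0,\dots,\alpha_n\in[d]}\phi(\alpha_0,\alpha_n)\prod_{i=1}^n\chi\bigl(z_i(\alpha_{i-1},\alpha_i)\bigr).\qedhere
\]
\end{proof}

\begin{corollary}[Degree at Near-Linear Memory]
Fix $b\ge2$. The least degree of an $\epsilon$-accurate scheme of order $n$ on $\G(k,\Delta)$ with $D,D'\le k(\log k)^b$ is $\Theta(\log k/\log\log k)$.
\end{corollary}
\begin{proof}
Theorem \ref{thm:lower} is uniform in $q$ and gives $(2q^{C_0}(\log k)^b)^{q+1}\ge k^{n-1}$. So either $q>\log k$, or $(q+1)\,O(\log\log k)\ge\log k$.

Conversely, use Theorem \ref{thm:exact} with $a=n+1$, $m=\lceil\log k/\log\log k\rceil$ and all $A_i=A$. The dimension is $o(k\log^2k)$, and $k/B\to0$. Answer the query $(u,w)$ by reading counter $g_1(h(u),h(w))$ in the first block of the output. With probability $1-O(k^{-n-1})$, the output is $\psi(A^n)$ and $h$ is injective on the vertices of $A$ together with $u,w$. The exceptional event contributes $O(1/k)$ to \eqref{eq:acc}. The matrix $A^n$ has $O(k)$ nonzero entries, each of size $O(1)$. For injective $h$, the corresponding counter of $\psi(A^n)$ therefore has mean squared error $O(k/B)=o(1)$.
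\end{proof}

\section{Conclusion}
The superlinear memory of edge composition cannot be removed by a better binding operation. It is governed by the degree of the composition map, through the exponent $1+(n-1)/(q+1)$. The tensor product scaling is optimal at the lowest possible degree, and compressed tensor products attain the optimum at higher degrees.

Two questions remain open. For $n\ge3$ and $q\not\equiv\pm1\pmod{n-1}$, we have bounded the exponent but not determined it. Also, the lower bound uses \eqref{eq:acc}, so it does not cover schemes whose errors may be arbitrarily large with constant probability. Amplifying such a scheme by taking medians does not preserve its degree, so that case would need a further argument.

\end{document}
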